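\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Approximating a Best Response against a Maximum Disruption Attack when Links are Uncertain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the network formation game with attack and immunisation of Goyal et al.~\cite{Goyal}, there are polynomial time algorithms for responding optimally to pure strategies. Friedrich et al.~\cite{Friedrich} gave them for the maximum carnage and random attack adversaries, and \`Alvarez and Messegu\'e~\cite{AM} gave one for the maximum disruption adversary on connected initial networks.

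We determine how far these results extend to a player who only has a probability distribution over the links of the others. We assume that she knows who is immunised and that the links which are certain form a connected network. With $n$ players and immunisation price $\beta$, the smallest additive error that randomised polynomial time can guarantee against maximum disruption, for all link prices, is
\[ \frac ne+\Big(1-\frac1e\Big)\min\{\beta,n\} \]
up to $\varepsilon n$ for any $\varepsilon>0$, unless NP$\,=\,$RP. The lower bound needs just one opponent with a mixed strategy. For $\beta\ge n$ it says that no efficient algorithm has an asymptotically better guarantee than buying nothing. Against the other two adversaries the threshold is $n/e$ for every $\beta$. We also show that, with only two possible networks, an exact best response is NP-hard to compute against maximum disruption and takes polynomial time against the other two adversaries.
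\end{abstract}

\section{Introduction}

An agent who joins a network gains access to other agents, but she also becomes exposed to whatever spreads among them. Goyal et al.~\cite{Goyal} model this tension by adding an adversary to the reachability game of Bala and Goyal~\cite{BG}. Each of $n$ players buys links at price $\alpha$ and may buy immunisation at price $\beta$. The adversary then destroys one connected region of non-immunised players, and each survivor earns the size of her component.

The game stands out among network formation games because best responses can be computed efficiently. The known algorithms, however, are given the exact strategies of the other players. In a game with simultaneous moves a player usually has to respond to a distribution: a mixed strategy, a belief, or the record of earlier rounds. We ask how much of the tractability remains in that case.

\medskip
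\noindent
{\bf Related results}.
Friedrich et al.~\cite{Friedrich} compute best responses against the \emph{maximum carnage} and \emph{random attack} adversaries. \`Alvarez and Messegu\'e~\cite{AM} treat the \emph{maximum disruption} adversary, which minimises the welfare after the attack, when the links of the other players form a connected network. We use their \emph{delta values} and adapt their swap argument, but no proof below depends on their algorithm. Equilibria of the game and of a variant are studied in \cite{Goyal,Doubez,Chen}. Hardness results are known for other games in which an attacker deletes many nodes, e.g.~\cite{Gutowski}. We know of no published result on responding to a distribution in this game.

The constant $1/e$ comes from maximum coverage. Its hardness is due to Feige~\cite{Feige}, whose partition systems we adapt in Section~\ref{sec:cover}. Algorithms that keep a $1-1/e$ fraction of a submodular benefit at no extra cost appear in \cite{SVW,Harshaw}. They do not apply to maximum disruption, where the benefit is not even monotone.

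\medskip
\noindent
{\bf Our Contribution}.
A player $u$ is given a list of \emph{scenarios}, that is, strategy profiles of the others, with their probabilities. We assume throughout that all scenarios have the same immunised players and that their common links form a connected network. One scenario is the setting of~\cite{AM}. The \emph{error} of a strategy is the optimal expected utility minus its own expected utility. Buying nothing has error at most $n$. Let
\[ \rho(b)=\frac1e+\Big(1-\frac1e\Big)b. \]

Our main result is that, against maximum disruption with $\beta=bn$ and rational $0<b\le1$, error $(\rho(b)-\varepsilon)n$ is NP-hard to achieve, even if only one opponent randomises (Theorem~\ref{thm:lower}). Error $(1/e-\varepsilon)n$ is NP-hard for every $\beta$, even with a large constant $\alpha$ and a constant number of scenarios. A randomised algorithm matches these bounds for every $\alpha$ and $\beta$ (Theorem~\ref{thm:upper}). The table summarises all our results; its last column holds up to $\varepsilon n$, in the worst case over $\alpha$, unless NP$\,=\,$RP.

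\begin{center}
\begin{tabular}{lcc}
\hline
Adversary & Exact, two scenarios & Best achievable error\\
\hline
maximum carnage, random attack & polynomial & $n/e$\\
maximum disruption & NP-hard & $\rho(\min\{\beta/n,1\})\,n$\\
\hline
\end{tabular}
\end{center}

The threshold for maximum disruption rests on three ideas.
\begin{enumerate}
\item A link to an immunised node can raise the delta values of other regions, but not that of the region of $u$. A vulnerable player who repairs the network too well therefore becomes the target.

\item One opponent can exploit this with a random \emph{trap partition}. Unless $u$ solves a label cover instance, with high probability she either reconnects almost nothing or draws the attack on herself. She can escape by immunising, so we use traps with probability $\beta/n$, which cancels the gain from doing so. With the remaining probability she faces a coverage problem.

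\item The algorithm uses the converse. Whenever a rounded solution turns $u$ into a target, the same links with immunisation have lost almost nothing in the rounding. Hence the price $\beta$ and the rounding loss $n/e$ are not both paid in full.
\end{enumerate}

\medskip
\noindent
{\bf Organisation of the paper}.
Section 2 gives the model and three structural lemmas. Section 3 separates the adversaries on two scenarios. Section 4 proves the main lower bound and derives a consequence for learning. Section 5 gives the matching algorithm.

\section{Best Response Strategies with Uncertain Links}

Let $N$ be the set of $n$ players. A strategy $(S,i)$ consists of the set $S$ of players to whom one buys undirected links and an immunisation value $i\in\{0,1\}$. Players with $i=0$ are \emph{vulnerable}, and a \emph{region} is a component of the subgraph that they induce. The adversary picks a vulnerable node, if there is one, and its region is removed. The \emph{delta value} of a region is the sum of the squared sizes of the components left by its removal.
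\begin{enumerate}
\item The \emph{random attack} adversary picks a uniform vulnerable node.
\item The \emph{maximum carnage} adversary picks a uniform node from the regions of maximum size.
\item The \emph{maximum disruption} adversary picks a uniform node from the regions of minimum delta value.
\end{enumerate}
The regions that can be picked are the \emph{targets}. Our proofs remain valid if the last two adversaries pick a uniform target instead of a uniform node.

\begin{definition}
An instance consists of a player $u$, rational prices $\alpha,\beta>0$, and an explicit list of \emph{scenarios} $\omega$ with rational probabilities $p_\omega>0$. Each scenario gives a strategy to every player other than $u$. We require that:

(i) the set $\mathcal I$ of immunised players is the same in every scenario;

(ii) the \emph{backbone}, the graph on $N$ formed by the links present in every scenario, is connected.
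\end{definition}

Let $G_\omega(S,i)$ be the network of scenario $\omega$ when $u$ plays $(S,i)$, and let $\Delta_\omega(a,S,i)$ be the delta value of its region $a$. The \emph{benefit} $B_\omega(S,i)$ is the expected size of the component of $u$ after the attack, counted as $0$ if $u$ is removed. The utility of $u$ is
\[ U(S,i)=\sum_\omega p_\omega B_\omega(S,i)-\alpha|S|-\beta i, \]
and it can be evaluated in polynomial time. We write $\OPT$ for its maximum and call $\OPT-U(S,i)$ the \emph{error} of $(S,i)$. Note that $0\le U(\emptyset,0)\le\OPT\le n$.

\subsection{The Pieces of a Region}

The regions of $G_\omega(S,1)$ do not depend on $S$. The \emph{pieces} of such a region $a$ are the components of $G_\omega(\emptyset,1)-a$ that do not contain $u$. If $c_\omega(a,S)$ is the size of the component of $u$ after the removal of $a$, then
\begin{equation}\label{eq:pieces}
c_\omega(a,S)=n-|a|-\sum_{P\cap S=\emptyset}|P|,\qquad
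\Delta_\omega(a,S,1)=c_\omega(a,S)^2+\sum_{P\cap S=\emptyset}|P|^2,
\end{equation}
where $P$ ranges over the pieces of $a$. The next lemma is all that we need from the meta-trees of \cite{Friedrich,AM}.

\begin{lemma}\label{lem:laminar}
Let $P$ and $P'$ be pieces of distinct regions $a$ and $a'$ in one scenario. If $a'\subseteq P$ then $P'\subseteq P$. If $a'\not\subseteq P$ and $a\not\subseteq P'$ then $P\cap P'=\emptyset$. In particular, the pieces of a scenario form a laminar family.
\end{lemma}

\begin{proof}
The set $N\setminus P$ is connected and contains $u$. If $a'\subseteq P$, this set survives the removal of $a'$, so it is disjoint from $P'$. If $a'\not\subseteq P$, then $a'$ is disjoint from the connected set $P\cup a$. If that set met $P'$ it would lie inside $P'$, giving $a\subseteq P'$.
\end{proof}

\subsection{Simplifying the Strategies of a Vulnerable Player}

Let $W_0$ be the region of $u$ in the backbone when $u$ is vulnerable. We give each $v\notin W_0$ a \emph{proxy} $\hat v\in\mathcal I$. If $v\in\mathcal I$ then $\hat v=v$. Otherwise $\hat v$ is an immunised backbone neighbour of the backbone region of $v$, which exists because the backbone is connected. The following is a form of the swap-simplification of~\cite{AM} that works in all scenarios at once.

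\begin{lemma}\label{lem:swap}
Let $S'=\{\hat v: v\in S\setminus W_0\}$. Against each of the three adversaries, $B_\omega(S',0)\ge B_\omega(S,0)$ for every $\omega$.
\end{lemma}

\begin{proof}
Let $W$ be the region of $u$ in $G_\omega(S,0)$. Passing to $S'$ may split $W$, and it preserves every other region $a$. Each $v\in S$ is joined to $\hat v$, or to $u$ if $v\in W_0$, by a backbone path that avoids $a$. So the removal of $a$ leaves the same components under $S$ and $S'$. Attacks inside $W$ gave benefit $0$ under $S$, which settles the random attack.

The removal of $W$ also leaves the same graph under $S$ and $S'$. If $W$ splits, each resulting region has smaller size and larger delta value than $W$ had. Hence, for the other two adversaries, either $W$ was the only target and $B_\omega(S,0)=0$, or the new targets are the old ones with $W$ possibly omitted. The benefit does not decrease in either case.
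\end{proof}

We may therefore assume that $S\subseteq Z_i$, where $Z_0=\mathcal I$ and $Z_1=N\setminus\{u\}$. For $S\subseteq\mathcal I$, neither the region $W_\omega$ of $u$ in $G_\omega(S,0)$ nor its delta value $\Delta^u_\omega$ depends on $S$.

\begin{lemma}\label{lem:immunise}
Let $S\subseteq\mathcal I$, and let $a$ range over the regions of $G_\omega(S,1)$. Against maximum disruption:

(i) $B_\omega(S,0)\le\lfloor\sqrt{\Delta^u_\omega}\rfloor$, and $B_\omega(S,0)\le\sqrt{\Delta_\omega(a,S,1)}$ for every $a$.

(ii) If $W_\omega$ is not a target in $G_\omega(S,0)$, then $B_\omega(S,0)=B_\omega(S,1)$.

(iii) If $W_\omega$ is a target, then $\Delta_\omega(a,S,1)\ge\Delta^u_\omega$ for every $a$.
\end{lemma}

\begin{proof}
Immunising $u$ replaces $W_\omega$ by zero or more proper subsets, whose delta values exceed $\Delta^u_\omega$. It changes neither the other regions nor the effect of removing them. This gives (ii) and (iii). It also shows that the minimum delta value in $G_\omega(S,0)$ is at most $\Delta^u_\omega$ and at most every $\Delta_\omega(a,S,1)$. The size of the component of $u$ after the attack is an integer whose square is at most that minimum, which gives (i).
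\end{proof}

\section{Two Scenarios: A First Separation}

We begin with the two adversaries whose choice does not depend on the links $S\subseteq Z_i$.

\begin{proposition}\label{prop:easy}
Against maximum carnage or random attack, a strategy of expected error at most $n/e$ can be found in randomised polynomial time. With two scenarios, a best response can be found in polynomial time.
\end{proposition}

\begin{proof}
We try both values of $i$. For $S\subseteq Z_i$, the regions and their attack probabilities do not depend on $S$. By \eqref{eq:pieces},
\[ U(S,i)=\text{constant}+\sum_{\omega,P:\ P\cap S\ne\emptyset}g_{\omega,P}-\alpha|S|, \]
where $P$ ranges over the pieces of $\omega$ and the weights $g_{\omega,P}\ge0$ sum to at most $n$. Maximise $\sum g_{\omega,P}z_{\omega,P}-\alpha\sum_{v\in Z_i}x_v$ subject to
\begin{equation}\label{eq:lp}
z_{\omega,P}\le\sum_{v\in P\cap Z_i}x_v,\qquad 0\le x_v,z_{\omega,P}\le1 .
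\end{equation}
Now put each $v$ in $S$ independently with probability $x_v$. Then
\begin{equation}\label{eq:round}
\Pr[P\cap S\neq\emptyset]\ge1-e^{-z_{\omega,P}}\ge(1-1/e)z_{\omega,P},
\end{equation}
so the expected loss is at most $n/e$.

The incidence matrix of the union of two laminar families is totally unimodular (Edmonds; see \cite[Chapter 41]{Schrijver}). With two scenarios, Lemma~\ref{lem:laminar} thus shows that the polytope \eqref{eq:lp} is integral, and an optimal vertex gives an optimal $S$.
\end{proof}

The maximum disruption adversary moves to whichever region $u$ has neglected. This lets us encode bipartite demand matching, the problem studied in~\cite{SV}. We include a direct reduction.

\begin{theorem}\label{thm:two}
For all fixed $\alpha,\beta>0$, computing a best response against maximum disruption is NP-hard with two equally likely scenarios and a backbone that is a tree. The scenarios may differ in the links of many players.
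\end{theorem}

\begin{proof}
Take an instance of Exact Cover by 3-Sets with $3k$ elements and $M$ triples, each element lying in some triple. Give each triple a heavy item of weight $3$ and, for each of its elements, a light item of weight $1$. The \emph{group} of a triple consists of its four items and has demand $3$. The group of an element consists of its light items and has demand $1$. A set of items is \emph{feasible} if its weight in every group is at least the demand.

An exact cover gives a feasible set of size $M+2k$: take the light items of its triples and the heavy items of the others. Conversely, suppose that a feasible set omits $j$ heavy items and has $l$ light ones. Then $l\ge3j$ and $l\ge3k$, so its size is $M-j+l\ge M+2k$. Equality forces $l=3j=3k$, and then those $j$ triples form an exact cover.

Let $m>\max\{16\alpha M,2M\}$ be even and let $L=(M+5)m$. The backbone has an immunised path of $4L^2$ nodes, the \emph{core}, to which we attach:
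\begin{itemize}
\item the node $u$, as a leaf, and a vulnerable path of $L$ nodes;
\item for each item of weight $t$, an immunised path of $tm$ nodes, through a private vulnerable \emph{gate} node;
\item for each group with $h$ items, total weight $t$ and demand $d$, a vulnerable path of $L-m/2-(t-d)m-h>0$ nodes.
\end{itemize}
In the first scenario, a node in the path of each triple buys links to the gates of its group. In the second scenario, a node in the path of each element does so.

Only the item paths are pieces. By Lemma~\ref{lem:swap} and \eqref{eq:pieces} we may thus regard $S$ as a set of items. The region $\{u\}$ has delta value $(n-1)^2$ and is never a target. Call $Y=n-c_\omega(a,S)$ the \emph{loss} of any other region $a$. A group that is linked in the current scenario has loss at most $L-m/2$ if $S$ meets its demand, and between $L+m/2$ and $2L$ otherwise. The path of $L$ nodes has loss $L$, and the remaining regions have smaller loss. Since $n-Y\ge4L^2$, each delta value satisfies
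\[ (n-Y)^2\le\Delta\le(n-Y)^2+4L^2<(n-Y+1)^2 . \]
Hence every target has maximum loss.

A feasible $S$ therefore has expected benefit $n-L$. An infeasible $S$ has expected benefit at most $n-L-m/4<n-L-4\alpha M$, and there are only $4M$ items. So $\OPT=n-L-\alpha|S|$ for a smallest feasible $S$, and this value reveals whether an exact cover exists.
\end{proof}

\section{Covering Partitions and Trap Partitions: The Lower Bound}

We construct two random partitions of one ground set, and then a network in which a single player can realise either of them. We start from the following form of label cover.

\begin{theorem}[\cite{FHKS,Raz}]\label{thm:lc}
For every $s>0$ there are constants $D,k,q$ and a finite set $\Lambda$ for which the following problem is NP-hard. The input is a simple bipartite graph with sides $V$ and $R$, of degrees $D$ and $k$ respectively, and for each edge $vr$ a map $\pi_{vr}:[q]\to\Lambda$ whose fibres all have size $q/|\Lambda|$. A labelling $\ell$ of $V$ by $[q]$ and of $R$ by $\Lambda$ satisfies $vr$ if $\pi_{vr}(\ell(v))=\ell(r)$. One must distinguish YES instances, where some labelling satisfies every edge, from NO instances, where every labelling satisfies at most a fraction $s$ of the edges.
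\end{theorem}

This is the parallel repetition of the edge-versus-vertex game for gap $3$-colouring of $5$-regular graphs; it is spelled out in \cite[Section 2]{CKN}.

Fix $\eta\le1/40$ with $J=1/\eta$ an integer, and a power of two $Q\ge8/\eta^3$. Put
\[ p_0=Q^{-J},\qquad t=\Big\lceil\frac8{p_0}\ln\frac1\eta\Big\rceil,\qquad \delta=\frac\eta t,\qquad s=\frac{p_0^2\,\delta}8 . \]
Note that $3\sqrt s\le\eta$. Take an instance with this $s$. By taking disjoint copies of it, we may assume that $|V|\ge2tk/p_0$.

A pair $(v,j)\in V\times\Z_D$ is a \emph{clone} of $v$, and there are $\kappa=D|V|=k|R|$ clones. Each clone contains $q$ \emph{cells} $(v,j,l)$, one for each label $l\in[q]$. Let $X$ be the set of cells and $X^+=X\cup\{\star\}$, where the extra element $\star$ is the \emph{bait}. In a YES instance with satisfying labelling $\ell$, let $S^*$ be the set of the $\kappa$ cells $(v,j,\ell(v))$.

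\begin{definition}
Let $\Pi$ be a partition of $X^+$ and $S\subseteq X^+$.

(i) $\cov(\Pi,S)$ is the fraction of the cells whose part meets $S$.

(ii) $S$ \emph{takes the bait} if it meets the part of $\star$.

(iii) $S$ \emph{solves} $\Pi$ if it does not take the bait and $\cov(\Pi,S)\ge1-\eta$.

(iv) $\cov^*(\Pi,S)=0$ if $S$ takes the bait and $\cov(\Pi,S)\ge1-\eta/4$. Otherwise $\cov^*(\Pi,S)=\cov(\Pi,S)$.
\end{definition}

\subsection{The Covering Partition}\label{sec:cover}

Number the neighbours of each $v\in V$ by $\Z_D$ and those of each $r\in R$ by $\Z_k$. Colour $V$ greedily with at most $Dk$ colours so that vertices with a common neighbour have different colours.

Choose independently a uniform shift in $\Z_D$ for each colour, and a uniform map $f:\Lambda\to\Z_k$. Let $\sigma_v$ be the shift of the colour of $v$. Send the clone $(v,j)$ to the neighbour $r$ of $v$ numbered $j+\sigma_v$. If $v$ is the neighbour of $r$ numbered $g$, put the cell $(v,j,l)$ in the part named
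\[ \big(r,\ g+f(\pi_{vr}(l))\big)\in R\times\Z_k . \]
The bait forms a part by itself. We call this random partition $\Pi_1$.

Each $r$ receives exactly one clone of each neighbour. Each part $(r,c)$ has exactly $q$ cells, since for each $\lambda\in\Lambda$ exactly one $g$ satisfies $g+f(\lambda)=c$. The number of outcomes of $\Pi_1$ is bounded by a constant.

\begin{lemma}\label{lem:cover}
In a YES instance, $S^*$ always solves $\Pi_1$. In a NO instance, every $S\subseteq X^+$ satisfies
\[ \E\,\cov(\Pi_1,S)\le1-\frac2e+\frac{|S|}{e\kappa}+\eta . \]
\end{lemma}

\begin{proof}
The $k$ cells of $S^*$ sent to $r$ all project to $\ell(r)$, so they occupy all $k$ parts $(r,c)$. This proves the first claim.

For the second we may assume $|S|<2\kappa$. Fix the shifts and a vertex $r$. Let $\mu_\lambda$ be the fraction of the $k$ clones sent to $r$ that contain a cell of $S$ projecting to $\lambda$. Put $\tau_r=\sum_\lambda\mu_\lambda$ and $\bar\mu_r=\max_\lambda\mu_\lambda$. The values of $f$ are independent, so $S$ misses a given part $(r,c)$ with probability $\prod_\lambda(1-\mu_\lambda)$. Since $0\le e^{-\mu}-(1-\mu)\le\mu^2/2$, replacing the factors one at a time gives
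\[ e^{-\tau_r}-\prod_\lambda(1-\mu_\lambda)\le\sum_\lambda\frac{\mu_\lambda^2}2\,e^{1-\tau_r}\le\frac{\bar\mu_r}2\,\tau_re^{1-\tau_r}\le\bar\mu_r . \]
The concave function $1-e^{-\tau}$ lies below its tangent at $\tau=1$. Hence $S$ meets the part with probability at most $1-2/e+\tau_r/e+\bar\mu_r$. The average of $\tau_r$ over $r$ is at most $|S|/\kappa$. It remains to show that $\E\bar\mu_r\le\eta$, over the shifts and a uniform $r$.

For a fixed $r$, the clones it receives are independent and uniform, because its neighbours have different colours. So $\E\bar\mu_r$ is unchanged if we instead choose one independent uniform clone of each $v$ and send it to all neighbours of $v$. Label $v$ using a uniform cell of $S$ in its clone, or arbitrarily if there is none. Label $r$ by a $\lambda$ attaining $\bar\mu_r$. At most a fraction $2\sqrt s$ of the clones contain more than $1/\sqrt s$ cells of $S$. Every other clone counted in $\bar\mu_r$ satisfies its edge to $r$ with probability at least $\sqrt s$. Therefore $s\ge\sqrt s\,(\E\bar\mu_r-2\sqrt s)$, and $\E\bar\mu_r\le3\sqrt s\le\eta$.
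\end{proof}

\subsection{The Trap Partition}

The second partition groups the vertices at a random scale, so that any given $S$ is almost always either too sparse or too dense for it. Scales play a similar role in the hardness of unique coverage~\cite{DFHS}, and our tests by random sets of labels resemble those used for learning monomials~\cite{FGKP}.

Let $\nu$ be the power of two with $|V|\le\nu<2|V|$, and put $M_d=\nu/Q^d$ for $d\in[J]$. We make two independent choices.
\begin{enumerate}
\item A uniform \emph{scale} $d\in[J]$, and a map $h:V\to[M_d]$ with uniform, $3$-wise independent values. For this, embed $V$ in the field with $\nu$ elements and keep $\log_2M_d$ bits of the value of a random polynomial of degree at most $2$.
\item $t$ independent \emph{tests} $(r,T)$. In each, $r\in R$ is uniform and $T$ contains each element of $\Lambda$ independently with probability $\delta$.
\end{enumerate}
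Let $F$ be the set of cells $(v,j,l)$ such that, for some test $(r,T)$, the vertex $v$ is adjacent to $r$ and $\pi_{vr}(l)\in T$. The partition $\Pi_2$ has the part $F\cup\{\star\}$, and it groups the other cells by the value $h(v)$. It has polynomially many outcomes.

Call $v$ \emph{tested} if it is adjacent to the vertex $r$ of some test. The fraction of tested vertices is at most $tk/|V|\le p_0/2\le\eta$. In particular $|F|\le\eta|X|$. For $S\subseteq X^+$, let $V_S$ be the set of vertices with a cell in $S$.

\begin{lemma}\label{lem:bait}
In a NO instance, if $|V_S|\ge p_0|V|$ then $S$ takes the bait of $\Pi_2$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Let $p=|V_S|/|V|$, and label each $v\in V_S$ using one of its cells in $S$. Let $p_r$ be the fraction of the neighbours of $r$ that lie in $V_S$. Let $c_r$ be the largest fraction of its neighbours that lie in $V_S$ and project to a common label. For a uniform $r$ we have $\E p_r=p$ and $\E c_r\le s$. Hence
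\[ \Pr[p_r\ge p/2]\ge p/2,\qquad \Pr[c_r>4s/p]\le p/4 . \]
So with probability at least $p/4$ there are at least $p_r/c_r\ge p^2/(8s)\ge1/\delta$ distinct projections at $r$. In that case $T$ contains one of them with probability at least $1/2$, and then $S$ meets $F$. All $t$ tests fail with probability at most $(1-p_0/8)^t\le\eta$.
\end{proof}

\begin{lemma}\label{lem:trap}
In a YES instance, $S^*$ solves $\Pi_2$ with probability at least $1-\eta$. In a NO instance, every $S\subseteq X^+$ satisfies $\E\,\cov^*(\Pi_2,S)\le4\eta$.
\end{lemma}

\begin{proof}
The set $S^*$ meets $F$ only if $\ell(r)\in T$ for some test, which has probability at most $t\delta=\eta$. Otherwise it meets every part except $F\cup\{\star\}$, so it solves $\Pi_2$.

In a NO instance let $p=|V_S|/|V|$ and $\theta_d=|V_S|/M_d$. Then $p\le\theta_d\le pQ^d$ and $\theta_{d+1}=Q\theta_d$. We condition on $d$ and distinguish three cases.

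(a) $\theta_d\le\eta$. If a cell outside $F$ belongs to a vertex $v\notin V_S$, its part can meet $S$ only if $h(v)\in h(V_S)$. This has probability at most $\theta_d$. So $\E\,\cov\le\eta+p+\theta_d\le3\eta$.

(b) $\theta_d\ge8/\eta^2$. Then $p\ge p_0$. Fix the tests and let $V'$ be the set of untested vertices of $V_S$, so that $|V'|\ge|V_S|/2$. For $v\notin V'$, condition on $h(v)$. The number of $v'\in V'$ with $h(v')=h(v)$ is a sum of pairwise independent indicators with mean at least $\theta_d/2$. By Chebyshev's inequality it vanishes with probability at most $2/\theta_d\le\eta^2/4$. By Markov's inequality, with probability at least $1-\eta$ all but a fraction $\eta/4$ of the vertices satisfy $h(v)\in h(V')$.

If this happens and $S$ takes the bait, then the part of every cell of those vertices meets $S$, so $\cov^*=0$. By Lemma~\ref{lem:bait}, $\E\,\cov^*\le2\eta$.

(c) $\eta<\theta_d<8/\eta^2$. As $Q\ge8/\eta^3$, at most one scale is of this kind, and it is chosen with probability $\eta$.
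\end{proof}

\subsection{From Partitions to Networks}

Fix a rational $b\in[0,1]$. Let $\Pi$ be $\Pi_2$ with probability $b$ and $\Pi_1$ otherwise. Two elements of $X^+$ are \emph{compatible} if they share a part of $\Pi$ with positive probability. Let $C$ be the number of compatible pairs. Choose a multiple $m$ of $8/\eta$ such that
\begin{equation}\label{eq:m}
C+2\le\eta L/8,\qquad\text{where } n_0=m|X|=mq\kappa\ \text{ and }\ L=\eta n_0 .
\end{equation}
Some $m=O(|X|)$ suffices. The following links are present in every scenario, and each is bought by an endpoint other than $u$ and $w$.
\begin{itemize}
\item The player $u$ is adjacent to an immunised node $u'$ and to one end of an immunised path of $L$ nodes, the \emph{tail}.
\item The node $u'$ is adjacent to one end $w$ of a vulnerable path of $L/8$ nodes, the \emph{hub}.
\item Each cell becomes an immunised path of $m$ nodes, and the bait becomes one of $2L$ nodes. Each of these paths is adjacent to $w$.
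\item Each compatible pair has a vulnerable node, its \emph{connector}, adjacent to its two paths.
\end{itemize}
Thus $n_0\le n\le(1+4\eta)n_0$ and $n\ge40L$. Only $w$ randomises. She draws $\Pi$ and buys links to the connectors of all compatible pairs that $\Pi$ separates. These connectors and the hub form a region $H_\Pi$. Its pieces are exactly the parts of $\Pi$, each with its paths and its internal connectors.

Let $S\subseteq Z_i$. Every connector outside $H_\Pi$ is a region with delta value $(n-1)^2$, which exceeds that of $H_\Pi$. So the only possible targets of the maximum disruption adversary are $H_\Pi$ and, if $i=0$, the region $\{u\}$. The latter has delta value
\[ \Delta^u=(n-1-L)^2+L^2 . \]
Links to $u'$ or to the tail are useless. If $i=1$, so are links to the hub, and a link to a connector can be moved to one of its two paths without loss. We may therefore regard $S$ as a subset of $X^+$.

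\begin{lemma}\label{lem:network}
Against maximum disruption, for every outcome $\Pi$ and every $S\subseteq X^+$:

(i) $B_\Pi(S,i)\le(\cov(\Pi,S)+4\eta)n_0$ for both values of $i$.

(ii) $B_\Pi(S,0)\le(\cov^*(\Pi,S)+4\eta)n_0$.

(iii) If $S$ solves $\Pi$, then $B_\Pi(S,0)\ge(1-\eta)n_0$.
\end{lemma}

\begin{proof}
Let $n-Y$ be the size of the component of $u$ after the removal of $H_\Pi$. Then $Y$ counts $(1-\cov(\Pi,S))n_0$ nodes of cells, $2L$ nodes if $S$ does not take the bait, and at most $L/4$ hub nodes and connectors. The delta value $\Delta$ of $H_\Pi$ satisfies $(n-Y)^2\le\Delta\le(n-Y)^2+Y^2$.

(i) The benefit is at most $n-Y$, and $n\le(1+4\eta)n_0$.

(ii) By (i), we may assume that $S$ takes the bait and $\cov(\Pi,S)\ge1-\eta/4$. Then $Y\le L/2$, so
\[ \Delta\ge n^2-nL>(n-L)^2+L^2>\Delta^u . \]
The only target is $\{u\}$, and the benefit is $0$.

(iii) Here $2L\le Y\le4L\le n/2$, so $\Delta\le(n-2L)^2+4L^2$. This is less than $\Delta^u$, because
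\[ (n-1-L)^2-(n-2L)^2=(L-1)(2n-3L-1)>3L^2 . \]
The only target is $H_\Pi$, and $u$ keeps at least $(1-\eta)n_0$ nodes of cells.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:lower}
Let $b\in[0,1]$ be rational and $0<\varepsilon<1/e$. Against maximum disruption, it is NP-hard to find a strategy of error at most $(\rho(b)-\varepsilon)n$. This holds for any prescribed positive price $\beta\ge bn$, with $\alpha$ part of the input, even if the scenarios differ only in the links of one player. Moreover:

(i) For $b=1$, it is NP-hard to distinguish $\OPT\ge(1-\varepsilon)n$ from $\OPT\le\varepsilon n$.

(ii) For $b=0$, the hardness holds for every fixed $\alpha\ge\alpha_0(\varepsilon)$, with a number of scenarios bounded in terms of $\varepsilon$, and against each of the three adversaries.
\end{theorem}

\begin{proof}
Take $\eta\le\varepsilon/18$ and a rational $\alpha>0$ with
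\begin{equation}\label{eq:alpha}
\frac{1-b}e\le\frac\alpha{mq}\le\frac{1-b}e+\eta .
\end{equation}
In a YES instance, Lemmas \ref{lem:cover}, \ref{lem:trap} and \ref{lem:network}(iii) give
\begin{equation}\label{eq:yes}
\OPT\ge U(S^*,0)\ge(1-\eta)^2n_0-\alpha\kappa\ge\Big(1-\frac{1-b}e-3\eta\Big)n_0 .
\end{equation}

Now take a NO instance and any $(S,i)$ with $S\subseteq X^+$. By Lemmas \ref{lem:cover} and \ref{lem:network}(i), the covering scenarios contribute at most
\[ (1-b)\Big(1-\frac2e+\frac{|S|}{e\kappa}+5\eta\Big)n_0 \]
to the expected benefit. By \eqref{eq:alpha}, the term containing $|S|$ is at most the link cost $\alpha|S|$. If $i=0$, the trap scenarios contribute at most $8b\eta n_0$, by Lemmas \ref{lem:trap} and \ref{lem:network}(ii). If $i=1$, they contribute at most $bn$, which is at most the price $\beta$. In both cases
\begin{equation}\label{eq:no}
U(S,i)\le\Big((1-b)\Big(1-\frac2e\Big)+8\eta\Big)n_0 .
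\end{equation}

The bounds \eqref{eq:yes} and \eqref{eq:no} differ by $(\rho(b)-11\eta)n_0\ge(\rho(b)-15\eta)n$. In a YES instance, a strategy of error at most $(\rho(b)-\varepsilon)n$ therefore exceeds the bound \eqref{eq:no} by at least $\eta n$. Evaluating its utility decides the label cover instance. For $b=1$ the two bounds give (i).

For $b=0$ only $\Pi_1$ is used. It has boundedly many outcomes and parts of bounded size, so $C=O(|X|)$. Hence \eqref{eq:m} holds for every multiple $m$ of $8/\eta$ above a constant. For every large enough $\alpha$, one such $m$ satisfies \eqref{eq:alpha}.

Finally, consider the other two adversaries on this network, again with $S\subseteq Z_i$. The region $H_\Pi$ is the unique largest one, and by \eqref{eq:m} it contains at least a fraction $1-\eta$ of the vulnerable nodes. So it is attacked with probability at least $1-\eta$. The estimates (i) and (iii) of Lemma~\ref{lem:network} hold whenever $H_\Pi$ is attacked. Thus \eqref{eq:yes} and \eqref{eq:no} each change by at most $\eta n$, and the gap is still at least $(1/e-17\eta)n$.
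\end{proof}

The error is non-negative and utilities can be checked. By Markov's inequality, a randomised polynomial time algorithm with \emph{expected} error at most $(\rho(b)-\varepsilon)n$ would therefore give NP$\,=\,$RP.

A standard argument, used for auctions in~\cite{DS}, transfers the bound to repeated play. In each round $u$ chooses a strategy and then sees the profile of the others. Her \emph{average regret} is the average utility of the best fixed strategy in hindsight minus her own.

\begin{corollary}
Let $b,\varepsilon,\beta$ be as in Theorem~\ref{thm:lower}. Unless NP$\,=\,$RP, no polynomial time learner guarantees, for all link prices, expected average regret at most $(\rho(b)-\varepsilon)n$ against maximum disruption after polynomially many rounds. This holds even if the initial network of every round is connected and only one opponent ever changes her links.
\end{corollary}

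\begin{proof}
Feed the learner independent scenarios from the instance of Theorem~\ref{thm:lower}. Her expected utility in a round is the expectation of $U$ at the strategy she plays. The best fixed strategy in hindsight has expected average utility at least $\OPT$. So the best strategy that she has played has expected error at most her expected average regret.
\end{proof}

\section{Matching the Lower Bound in Polynomial Time}

In this section the adversary is maximum disruption. Fix a positive rational $\gamma\le\min\{\varepsilon/5,1/2\}$ and let $K=\lceil\gamma^{-2}\ln\gamma^{-3}\rceil$. Since $\OPT\ge0$, a best response buys at most $n/\alpha$ links. If $\alpha>\gamma n/K$, it has fewer than $K/\gamma$ links and we find it by enumeration. From now on $\alpha K\le\gamma n$.

\subsection{Definition of the Linear Programs}

A piece is \emph{large} if it has at least $\gamma^2n$ nodes, and \emph{small} otherwise. Define $\tilde c_\omega(a,S)$ like $c_\omega(a,S)$ in \eqref{eq:pieces}, but subtracting only the small pieces missed by $S$. The two agree when $S$ meets every large piece. The squared sizes of the small pieces of $a$ sum to at most $\gamma^2n^2$. So \eqref{eq:pieces} gives $\Delta_\omega(a,S,1)\le\tilde c_\omega(a,S)^2+\gamma^2n^2$, and
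\begin{equation}\label{eq:sqrt}
\sqrt{\Delta_\omega(a,S,1)}\le\tilde c_\omega(a,S)+\gamma n .
\end{equation}

For $i\in\{0,1\}$, let $\LP_i$ be the maximum of
\[ \sum_\omega p_\omega y_\omega-\alpha\sum_{v\in Z_i}x_v-\beta i \]
subject to \eqref{eq:lp} and, for every $\omega$, to
\begin{align*}
y_\omega&\le n,\\
y_\omega&\le n-|a|-\sum_{P\text{ small piece of }a}|P|(1-z_{\omega,P})&&\text{for each region $a$ of }G_\omega(\emptyset,1),\\
y_\omega&\le\lfloor\sqrt{\Delta^u_\omega}\rfloor&&\text{if }i=0 .
\end{align*}

\begin{lemma}\label{lem:relax}
$\max\{\LP_0,\LP_1\}\ge\OPT-\gamma n$.
\end{lemma}

\begin{proof}
Let $(S,i)$ be a best response with $S\subseteq Z_i$. Let $x$ indicate $S$, let $z$ indicate the pieces that $S$ meets, and put $y_\omega=B_\omega(S,i)-\gamma n$. We have $B_\omega(S,i)\le\sqrt{\Delta_\omega(a,S,1)}$ for every $a$. For $i=1$ this holds because targets minimise the delta value, and for $i=0$ it is Lemma~\ref{lem:immunise}(i). By \eqref{eq:sqrt}, the constraints for the regions hold. The last constraint also follows from Lemma~\ref{lem:immunise}(i).
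\end{proof}

\subsection{Rounding}

Take an optimal solution $(x,y,z)$ of either program. Let $S_1$ contain each $v\in Z_i$ independently with probability $x_v$. Draw $K$ independent uniform nodes, and let $S_2$ consist of the proxies of those outside $W_0$. Put $S=S_1\cup S_2\subseteq Z_i$. The expected link cost is at most $\alpha\sum_vx_v+\gamma n$.

\begin{lemma}\label{lem:round}
For each $\omega$ there is a random variable $\zeta_\omega\ge0$ with $\E\zeta_\omega\le3\gamma n$ such that:

(i) $B_\omega(S,1)\ge y_\omega-n/e-\zeta_\omega$.

(ii) If $i=0$ and $W_\omega$ is a target in $G_\omega(S,0)$, then $B_\omega(S,1)\ge y_\omega-\zeta_\omega$.
\end{lemma}

\begin{proof}
We first treat the large pieces. After the removal of a region $a$ of $G_\omega(\emptyset,1)$, each node of $W_0$ is destroyed or joined to $u$, and each other survivor is joined to its proxy. So if $v$ lies in a piece, then $\hat v$ is defined and lies in that piece. By Lemma~\ref{lem:laminar}, there are at most $\gamma^{-2}$ inclusion-minimal large pieces. Each is missed by $S_2$ with probability at most $e^{-\gamma^2K}\le\gamma^3$. Thus the event $\mathcal F$ that $S_2$ misses some large piece of $\omega$ has probability at most $\gamma$.

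Next we treat the small pieces. Call a region \emph{outer} if it lies in no small piece. Let $\xi$ be the maximum of $|\tilde c_\omega(a,S_1)-\E\tilde c_\omega(a,S_1)|$ over the outer regions, or $0$ if there are none. By Lemma~\ref{lem:laminar}, the small pieces of all outer regions are pairwise disjoint, so $S_1$ meets them independently. Hence
\[ \E\xi^2\le\sum_{a\text{ outer}}\mathrm{Var}\,\tilde c_\omega(a,S_1)\le\sum_{a\text{ outer}}\ \sum_{P\text{ small piece of }a}|P|^2\le\gamma^2n^2 . \]
Put $\zeta_\omega=\xi+\gamma n+n\mathbf 1_{\mathcal F}$, so that $\E\zeta_\omega\le3\gamma n$. Both claims are trivial if $\mathcal F$ occurs or if there is no region. Otherwise $c_\omega(a,S)=\tilde c_\omega(a,S)\ge\tilde c_\omega(a,S_1)$, and it suffices to bound this quantity for every region $a$.

(i) If $a$ is outer, then \eqref{eq:round} and the constraint for $a$ give $\E\tilde c_\omega(a,S_1)\ge y_\omega-n/e$. So $c_\omega(a,S)\ge y_\omega-n/e-\xi$. If $a$ is not outer, then $a$ and its pieces lie in one small piece, by Lemma~\ref{lem:laminar}. So $c_\omega(a,S)\ge n-\gamma^2n\ge y_\omega-n/e$.

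(ii) By \eqref{eq:sqrt} and Lemma~\ref{lem:immunise}(iii), $c_\omega(a,S)\ge\sqrt{\Delta^u_\omega}-\gamma n\ge y_\omega-\gamma n$.
\end{proof}

\subsection{The Final Algorithm}

We solve and round both programs. For each of the two resulting sets $S$ we evaluate $(S,0)$ and $(S,1)$, and we return the best of these four strategies.

\begin{theorem}\label{thm:upper}
For every fixed $\varepsilon>0$, the algorithm runs in polynomial time. On every instance with known immunised players and a connected backbone, its expected error against maximum disruption is at most
\[ \frac ne+\Big(1-\frac1e\Big)\min\{\beta,n\}+\varepsilon n . \]
\end{theorem}

\begin{proof}
The programs have polynomial size. For the set $S$ obtained from $\LP_1$, Lemma~\ref{lem:round}(i) gives $\E U(S,1)\ge\LP_1-n/e-4\gamma n$.

For the set $S$ obtained from $\LP_0$, let $\varphi$ be the probability, over $\omega$ and $S$, that $W_\omega$ is a target in $G_\omega(S,0)$. When it is not a target, Lemmas \ref{lem:immunise}(ii) and \ref{lem:round}(i) give
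\[ B_\omega(S,0)=B_\omega(S,1)\ge y_\omega-n/e-\zeta_\omega . \]
When it is a target, $B_\omega(S,0)\ge0\ge y_\omega-n$, while $B_\omega(S,1)\ge y_\omega-\zeta_\omega$ by Lemma~\ref{lem:round}(ii). Taking expectations,
\begin{align*}
\E U(S,0)&\ge\LP_0-\varphi n-(1-\varphi)n/e-4\gamma n,\\
\E U(S,1)&\ge\LP_0-\beta-(1-\varphi)n/e-4\gamma n .
\end{align*}
Let $\mu=\min\{\varphi n,\beta\}$. Then $(1-\varphi)n\le n-\mu$, so the better of the two strategies has expected utility at least
\[ \LP_0-\frac ne-\Big(1-\frac1e\Big)\mu-4\gamma n . \]
Since $\mu\le\min\{\beta,n\}$ and $5\gamma\le\varepsilon$, Lemma~\ref{lem:relax} completes the proof.
\end{proof}

\begin{remark}
The scenarios need not be listed if they can be sampled, as when many players randomise their links independently over a connected backbone. By Hoeffding's inequality and a union bound, $O(n/\varepsilon^2)$ samples preserve the utilities of all $2^n$ strategies up to $\varepsilon n$ with high probability. So Theorem~\ref{thm:upper} extends to this case.
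\end{remark}

Our hard instances for approximation need a sufficiently large link price, so the threshold for a small fixed $\alpha$ remains open. We also leave open the threshold when immunisation is uncertain too, and the exact problem when a single opponent mixes between only two strategies.

\begin{thebibliography}{99}

\bibitem{AM} C. \`Alvarez and A. Messegu\'e. Computing a best response against a maximum disruption attack. arXiv:2302.05348, 2023.

\bibitem{BG} V. Bala and S. Goyal. A noncooperative model of network formation. \emph{Econometrica} 68, 2000.

\bibitem{Chen} Y. Chen, S. Jabbari, M. Kearns, S. Khanna and J. Morgenstern. Network formation under random attack and probabilistic spread. IJCAI 2019. arXiv:1906.00241.

\bibitem{CKN} J. Chuzhoy, D. H. K. Kim and R. Nimavat. Almost polynomial hardness of node-disjoint paths in grids. arXiv:1711.01980, 2017.

\bibitem{DS} C. Daskalakis and V. Syrgkanis. Learning in auctions: regret is hard, envy is easy. FOCS 2016.

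\bibitem{DFHS} E. D. Demaine, U. Feige, M. Hajiaghayi and M. R. Salavatipour. Combination can be hard: approximability of the unique coverage problem. \emph{SIAM J. Comput.} 38, 2008.

\bibitem{Doubez} N. Doubez, P. Lenzner and M. Wunderlich. Optimal welfare in noncooperative network formation under attack. AAAI 2026. arXiv:2511.10845.

\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.

\bibitem{FHKS} U. Feige, M. M. Halld\'orsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. \emph{SIAM J. Comput.} 32, 2002.

\bibitem{FGKP} V. Feldman, P. Gopalan, S. Khot and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.} 39, 2009.

\bibitem{Friedrich} T. Friedrich, S. Ihde, C. Ke{\ss}ler, P. Lenzner, S. Neubert and D. Schumann. Efficient best response computation for strategic network formation under attack. SAGT 2017. arXiv:1610.01861.

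\bibitem{Goyal} S. Goyal, S. Jabbari, M. Kearns, S. Khanna and J. Morgenstern. Strategic network formation with attack and immunization. WINE 2016. arXiv:1511.05196.

\bibitem{Gutowski} G. Gutowski, K. Junosza-Szaniawski, A. Lauerbach and A. Wolff. Modelling network resilience: the complexity of some graph division games. arXiv:2605.17572, 2026.

\bibitem{Harshaw} C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. ICML 2019. arXiv:1904.09354.

\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.

\bibitem{Schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{SV} F. B. Shepherd and A. Vetta. The demand-matching problem. \emph{Math. Oper. Res.} 32, 2007.

\bibitem{SVW} M. Sviridenko, J. Vondr\'ak and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Math. Oper. Res.} 42, 2017. arXiv:1311.4728.

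\end{thebibliography}

\end{document}
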